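# Exact error floors for penalized learning with inexact gradients and exact values

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study norm-penalized learning when values of the loss are exact but its gradient is known only up to an error $\upsilon$ in the dual norm. Standard guarantees stop at an error of order $\upsilon R$, where $R$ bounds the norm of a solution. We determine the true floor for nonnegative convex losses whose gradient is Lipschitz in the Euclidean norm. For the trace norm on $n\times n$ matrices with penalty weight $\kappa$, it is $\Delta_{\rm tr}R$, where
$$\Delta_{\rm tr}=\tfrac23\Big(\sqrt{(\kappa-\upsilon)^2+3\upsilon^2}-(\kappa-\upsilon)\Big)\sim\upsilon^2/\kappa\qquad(\upsilon\to0).$$
A conditional gradient algorithm reaches any larger error with a number of queries independent of $n$. For any smaller error, every randomized algorithm needs $\Omega(n/\ln n)$ queries, provided the bounds on smoothness and on the initial loss are large enough. We also find the floor for the group lasso, and relate the query complexity for general norms to a geometric quantity.

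## 1 Introduction

This paper concerns the accuracy to which one can solve
$$\mathrm{Opt}=\min_{x\in K}\ f(x)+\kappa\|x\| \tag{1.1}$$
when the gradient of the convex loss $f$ is unreliable. Here $K$ is a closed convex cone and $\kappa>0$. The composite conditional gradient algorithm (COCG) of [2, 7] solves (1.1) by minimizing one linear form over the unit ball in $K$ at each step. Its bundle version also remembers the last $M$ answers and iterates.

The oracle in [2] returns the *exact* value $f(x)$ and a gradient with *error* at most $\upsilon$. However, the guarantee stated there uses the true gradient, and [7] assumes exact gradients throughout. We ask what accuracy this mixed oracle allows when the number of queries may not grow like a power of the dimension.

For convex problems, the known bounds with inexact gradients contain a term linear in the error. This is so for gradient methods [4, 5], for conditional gradient methods [6, 8], and for the general reduction in [9]. Quadratic terms are known under strong convexity or a Polyak–Łojasiewicz inequality [1]; we assume neither. Function values have been used to search a subspace suggested by biased gradients [12], and to optimize sparse problems without gradients [3, 16]. We know of no earlier determination of the floor for (1.1).

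Our results hold for nonnegative convex losses that are smooth in the Euclidean norm.

- COCG has worst-case floor $2\upsilon R$ for the trace norm, whatever its memory. A different choice of the new atom lowers it to any level above $\Delta_{\rm tr}R$ (Section 3).
- For every cone and every norm dominating the Euclidean norm, we bound the query complexity from above and below by one entropy-like quantity (Section 4).
- We deduce the exact floors in Table 1 (Section 5). For example, $\upsilon=\kappa/10$ gives $2\upsilon=0.2\kappa$ and $\Delta_{\rm tr}\approx0.011\kappa$.

| Penalty | COCG, any memory | Best possible |
|---|---|---|
| Trace norm | $2\upsilon$ | $\Delta_{\rm tr}$ |
| Group lasso, at least two groups | $2\upsilon$ | $\Delta_{\rm gr}:=\sqrt{\kappa^2+\upsilon^2}-\kappa$ |
| Euclidean norm | $\Delta_{\rm gr}$ | $\Delta_{\rm gr}$ |

*Table 1: Error floors divided by $R$, in the worst case over the smoothness and loss bounds. The last column allows a number of queries logarithmic in the dimension, and the size of the matrices or groups tends to infinity.*

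The improvement comes from the penalty. Exact values reveal the gradient on a small subspace. What stays hidden is essentially a rotation out of that subspace, and a rotation lifts a slope above $\kappa$ only at second order. Proofs are in the appendix.

## 2 Problem statement

Let $E$ be a Euclidean space of dimension $d$ with norm $|\cdot|$, and let $\|\cdot\|\ge|\cdot|$ be a norm with dual $\|\cdot\|_*$. The *atoms* are the points of $\mathcal A=\{s\in K:\|s\|\le1\}$. Put
$$\psi(g)=\max_{s\in\mathcal A}\langle g,s\rangle\le\|g\|_*\le|g|.$$
The minimization oracle returns an atom $x[\eta]$ minimizing $\langle\eta,\cdot\rangle$.

**Losses and oracle** Fix $\kappa,\upsilon,L,f_0,R>0$.

**(A) [Loss]** The function $f:E\to[0,\infty)$ is convex, $|f'(x)-f'(x')|\le L|x-x'|$, and $f(0)\le f_0$. Problem (1.1) has a solution $x_*$ with $\|x_*\|\le R$.

**(B) [Mixed oracle]** A query at $x\in E$ returns $f(x)$ and a vector $w(x)$ with $\|w(x)-f'(x)\|_*\le\upsilon$.

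Least-squares matrix completion and multi-class logistic regression, the two applications in [2], satisfy (A). Since $0\le f(x-f'(x)/L)\le f(x)-|f'(x)|^2/(2L)$, we have
$$|f'(x)|\le B:=\sqrt{2Lf_0}\qquad\text{whenever } f(x)\le f_0. \tag{2.1}$$

**Complexity** The *error* of $x\in K$ is $f(x)+\kappa\|x\|-\mathrm{Opt}$. Let $Q(\epsilon)$ be the least number of queries with which a randomized algorithm achieves error at most $\epsilon$ with probability at least $3/4$, for all $f,w$ satisfying (A) and (B). All other computation is free. The letter $C$ denotes constants that depend only on the scalar parameters in a statement, and never on $E$, $K$ or the norm.

**Working examples**

- **(T)** The trace norm, either with $K=E=\mathbf R^{n\times n}$, or with $E$ the symmetric $n\times n$ matrices and $K$ the positive semidefinite cone.
- **(G)** The group lasso $\|x\|=\sum_j|x_j|$ on $K=E=(\mathbf R^n)^J$, with $1\le J\le n$. The case $J=1$ is the Euclidean norm.

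## 3 Conditional-gradient-like algorithms for the mixed oracle

Following [2], write $z=[x;r]$ with $x\in K$ and $\|x\|\le r$, and put $F(z)=f(x)+\kappa r$. Start from $z_1=0$. At step $t$, choose an atom $s_t$ and make one of two moves.

- *Bundle step* [2]. Minimize $F$ over a compact convex set that contains $0$, $z_t$ and $D^+[s_t;1]$, and whose points satisfy $x\in K$, $\|x\|\le r\le D^+$.
- *Three-point step.* With $\gamma_t=2/(t+1)$ and a parameter $\rho$, take the best of $z_t$, $(1-\gamma_t)z_t$ and $(1-\gamma_t)z_t+\gamma_t\rho[s_t;1]$. This costs two queries.

Neither move increases $F$, so $g_t:=-f'(x_t)$ satisfies $|g_t|\le B$.

For $\Delta\ge0$ and $\Gamma\ge1$, call an atom $s$ *$(\Delta,\Gamma)$-adequate* for $g$ if
$$\psi(g)\le\kappa+\Delta+\Gamma\,(\langle g,s\rangle-\kappa)_+. \tag{3.1}$$

**Proposition 3.1.** *Let $T\ge2$, and let $s_t$ be $(\Delta,\Gamma)$-adequate for $g_t$ for all $t<T$. With bundle steps and $D^+\ge\Gamma R$, or with three-point steps and $\rho=\Gamma R$,*
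$$F(z_T)-\mathrm{Opt}\le\Delta R+\frac{8L\Gamma^2R^2}{T+1}.$$

The proof follows the usual conditional gradient argument; compare [7, 17]. It remains to choose the atoms. By COCG we mean bundle steps with $s_t=x[w(x_t)]$ and the sets prescribed in [2], which are convex hulls of the origin, past iterates and past atoms.

**Proposition 3.2.** *Let $n\ge2$. Put $\Delta_{\rm CG}=\Delta_{\rm gr}$ in case (G) with $J=1$, and $\Delta_{\rm CG}=2\upsilon$ in the other working examples.*

*(i) The atom $x[w(x_t)]$ is $(\Delta_{\rm CG},1)$-adequate for $g_t$.*

*(ii) Let $0<\theta<\Delta_{\rm CG}$ and $f_0\ge(\kappa+\Delta_{\rm CG})R$, and let $LR$ be large enough in terms of $\kappa,\upsilon,\theta$. There are $f,w$ on which COCG, with any memory, has error greater than $\theta R$ at every step.*

**A better atom for the trace norm** Fix an integer $k\ge1$ and a difference step $\tau>0$.

1. Compute the $k$ leading singular pairs $(u_i,v_i)$ of $-w(x_t)$, or all of them if $k\ge n$. Collect them in matrices $U,V$.
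2. Form the small matrix $A_{ij}=\big(f(x_t)-f(x_t+\tau u_iv_j^T)\big)/\tau$.
3. Set $s_t=(Uu)(Vv)^T$, where $(u,v)$ is a leading singular pair of $A$.

On the semidefinite cone, use eigenvectors of the largest eigenvalues in steps 1 and 3, put $V=U$, and use the directions $(u_iu_j^T+u_ju_i^T)/2$. The atom has rank one and costs at most $k^2$ additional values. Define the decreasing function
$$\Phi(u)=\tfrac23\big(\sqrt{u^2+3\upsilon^2}-u\big),\qquad\text{so that}\quad\Delta_{\rm tr}=\Phi(\kappa-\upsilon).$$

**Proposition 3.3.** *In case (T), this atom is $(\Delta,1)$-adequate for $g_t$ with*
$$\Delta=\Phi\big(\kappa-\upsilon-B/\sqrt{k+1}\big)+kL\tau.$$

**Remarks** For $u>0$ we have $\Phi(u)<\upsilon^2/u$. Hence, if $\upsilon\le\kappa/4$, $k\ge32Lf_0/\kappa^2$ and $\tau$ is small enough, the algorithm satisfies
$$F(z_T)-\mathrm{Opt}\le\frac{2\upsilon^2R}{\kappa}+\frac{8LR^2}{T+1}.$$
Bundle steps do not use $R$, so for them one may take $R=\|x_*\|$.

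## 4 Query complexity for general norms

The next quantity measures how hard it is to guess an atom of slope at least $\kappa$ from a reported negative gradient $y$. For $b,\theta>0$, let
$$\mathcal G(y)=\{g:\ |g|\le b,\ \|g-y\|_*\le\upsilon,\ \psi(g)\ge\kappa+\theta\},$$
$$H_b(\theta)=\sup_{y\in E}\ \inf_\mu\ \sup_{g\in\mathcal G(y)}\ \ln\frac1{\mu\{s:\langle g,s\rangle\ge\kappa\}}.$$
Here $\mu$ ranges over probability measures on $\mathcal A$, and a supremum over the empty set is $0$. Taking $\mu$ uniform on a net shows that
$$H_b(\theta)\le\ln\#\mathcal N \tag{4.1}$$
whenever $\mathcal N\subset\mathcal A$ is a Euclidean $(\theta/b)$-net for the extreme points of $\mathcal A$.

**Theorem 4.1.** *Let $b,\theta,\epsilon>0$.*

*(i) If $\epsilon>\theta R$, then $Q(\epsilon)\le C\,(1+H_B(\theta))$.*

*(ii) If $\epsilon<\theta R-b^2/(2L)$ and $f_0\ge(\kappa+\theta)R$, then $H_b(\theta)\le C\,(1+Q(\epsilon)\ln(2d))$.*

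The algorithm behind (i) is again a conditional gradient algorithm, but we make no claim about its running time.

## 5 Exact floors

**Theorem 5.1.** *Let $\Delta_*=\Delta_{\rm tr}$ in case (T) and $\Delta_*=\Delta_{\rm gr}$ in case (G).*

*(i) Let $\theta>\Delta_*$. In case (T), $Q(\theta R)\le C$, and the algorithm is deterministic. In case (G), $Q(\theta R)\le C(1+\ln J)$.*

*(ii) Let $0<\theta<\Delta_*$, $f_0\ge(\kappa+\Delta_*)R$ and $LR>(\kappa+4\upsilon)^2/(\Delta_*-\theta)$. For all sufficiently large $n$,*
$$\frac{n}{C\ln n}\le Q(\theta R)\le Cn.$$

**Remarks**

1. *Values are needed.* Let $\upsilon\le\kappa$, and let $\phi$ be a convex, nonnegative, 1-Lipschitz smoothing of $(R-x)_+$ on the line. The losses $(\kappa\pm\upsilon)\phi$ both admit the report $\kappa\phi'$. Their objectives sum to at least $2\kappa\phi(0)$ everywhere. As the smoothing vanishes, their optimal values tend to $\kappa R$ and $(\kappa-\upsilon)R$. Thus the floor without values is at least $\upsilon R/2$.

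2. *The penalty is needed.* As $\kappa\to0$, we have $\Delta_{\rm tr}\to2\upsilon$ and $\Delta_{\rm gr}\to\upsilon$.

3. *Euclidean smoothness is needed.* In case (T), weaken the Lipschitz condition in (A) to that of [2], namely $\|f'(x)-f'(x')\|_*\le L\|x-x'\|$. Then every $\theta<2\upsilon$ requires $\Omega(n/\ln n)$ queries, provided $f_0\ge(\kappa+2\upsilon)R$ and $LR$ is large enough (Appendix A.6). Propositions 3.1 and 3.2 remain valid, so the floor of COCG is optimal for that larger class.

4. *Sparse penalties have floor zero.* Consider $\ell_p$ on $K=\mathbf R^n$ with $1\le p<2$. Keep the $k$ largest entries of an atom and round them toward zero to multiples of $1/k$. This moves the atom by at most $k^{1/2-1/p}+k^{-1/2}$, and there are at most $(n(2k+1))^k$ outcomes. By (4.1), $Q(\epsilon)=O(\ln n)$ for every $\epsilon>0$, in line with [3, 16].

## 6 Conclusion

For nonnegative losses that are smooth in the Euclidean norm, exact values make the floor of trace-norm and group-lasso problems quadratic in the gradient error. We found the constants at which the query complexity jumps. A factor $\ln n$ remains between our bounds below the floor, and we have not treated errors in the values.

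## Appendix: Proofs

When discussing a single step, we write $g=-f'(x_t)$ and $y=-w(x_t)$.

### A.1 Proof of Proposition 3.1

Put $\rho=\Gamma R$ and
$$\varepsilon_t=F(z_t)-\mathrm{Opt}-\Delta R,\qquad\delta_t=(\langle g_t,s_t\rangle-\kappa)_+,\qquad c_t=\langle F'(z_t),z_t\rangle=\kappa r_t-\langle g_t,x_t\rangle.$$
Convexity gives $f(x_t)-f(x_*)\le\psi(g_t)\|x_*\|-\langle g_t,x_t\rangle$. By (3.1), it follows that $\varepsilon_t\le c_t+\rho\delta_t$. We claim that
$$\varepsilon_{t+1}\le(1-\gamma_t)\varepsilon_t+2L\rho^2\gamma_t^2. \tag{A.1}$$
If $\varepsilon_t\le0$, this holds because $F$ does not increase. Otherwise, by smoothness, it suffices to find an available move that changes the linearization of $F$ by at most $-\gamma_t\varepsilon_t$ and displaces $x$ by at most $2\gamma_t\rho$ in $\|\cdot\|$.

For the three-point step, $r_t\le\rho$ by induction. One of the last two candidates changes the linearization by $-\gamma_t(c_t+\rho\delta_t)$, as required.

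For the bundle step, $z_t$ minimizes $F$ on $[0,z_t]$, so $c_t\le0$ and hence $\delta_t>0$. Move by $(\gamma_t\rho/D^+)(D^+[s_t;1]-z_t)$. The linearization changes by
$$-\gamma_t\big(\rho\delta_t+(\rho/D^+)c_t\big)\le-\gamma_t(\rho\delta_t+c_t)\le-\gamma_t\varepsilon_t,$$
and the displacement is at most $2\gamma_t\rho$ because $\|x_t\|\le D^+$.

This proves (A.1). Since $\gamma_1=1$, we get $\varepsilon_2\le2L\rho^2$, and induction gives $\varepsilon_t\le8L\rho^2/(t+1)$. ∎

### A.2 Test losses and proof of Proposition 3.2

Given $\lambda>\kappa$ and $b>0$, put $\omega=b^2/L$ and
$$\phi(u)=\int_u^\infty\min\{1,(\lambda R-v)_+/\omega\}\,dv.$$
This function is convex, nonincreasing and 1-Lipschitz, and $\phi'$ is $(1/\omega)$-Lipschitz. Moreover $\phi(\lambda R)=0$, $\phi'(0)<0$ and $\lambda R-\omega/2\le\phi(0)\le\lambda R$.

**Lemma A.1.** *Let $f_0\ge\lambda R$, $|G|\le b$, $\psi(G)\ge\lambda$ and $\|G-Y\|_*\le\upsilon$. Then*
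$$f(x)=\phi(\langle G,x\rangle),\qquad w(x)=\phi'(\langle G,x\rangle)\,Y$$
*satisfy (A) and (B). The origin has error at least $(\lambda-\kappa)R-b^2/(2L)$. Any $x\in K$ with smaller error than the origin satisfies $\langle G,x\rangle>\kappa\|x\|$.*

*Proof.* The gradient of $f$ is Lipschitz with constant $|G|^2/\omega\le L$, and (B) holds because $|\phi'|\le1$. The loss vanishes at $R\,x[-G]$, so $\mathrm{Opt}\le\kappa R$. As $f\ge0$, a solution exists and has norm at most $R$. The bound on $\phi(0)$ gives the error of the origin. The last claim follows from $\phi(u)\ge\phi(0)-u_+$. ∎

*Proof of Proposition 3.2 (i).* With $s=x[-y]$,
$$\psi(g)\le\psi(y)+\upsilon=\langle y,s\rangle+\upsilon\le\langle g,s\rangle+2\upsilon.$$
For the Euclidean norm, $y$ lies on the ray $\mathbf R_+s$, so $g$ is within $\upsilon$ of that ray. Hence
$$|g|^2\le\langle g,s\rangle_+^2+\upsilon^2, \tag{A.2}$$
which is also true if $y=0$. Now use $\sqrt{a^2+\upsilon^2}\le\kappa+\Delta_{\rm gr}+(a-\kappa)_+$ for $a\ge0$.

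*Proof of (ii).* Take $a\in(0,\kappa)$ close to $\kappa$. If $\Delta_{\rm CG}=2\upsilon$, let $e_1,e_2$ be two diagonal matrix units, or unit vectors in different groups. Take $\lambda$ slightly below $a+2\upsilon$, and set
$$G=ae_1+\lambda e_2,\qquad Y=(a+\upsilon)e_1+(\lambda-\upsilon)e_2.$$
For the Euclidean norm, take orthonormal $e_1,e_2$, and set $G=ae_1+\upsilon e_2$, $Y=ae_1$, $\lambda=|G|$.

In both cases we can arrange $\lambda>\kappa+\theta$, and $e_1$ is the only atom maximizing $\langle Y,\cdot\rangle$. Use Lemma A.1 with $b=|G|$. The atom chosen at the origin is $e_1$, and $F(r[e_1;1])\ge F(0)+(\kappa-a)r$. So COCG never leaves the origin, whose error exceeds $\theta R$ when $LR$ is large. ∎

### A.3 Proof of Proposition 3.3

The following is a quadratic residual bound for Ritz values, of the kind studied in [11]. Here the off-diagonal block and the lower block share a single error budget, which determines the constant.

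**Lemma A.2.** *Let $G,Y$ be symmetric matrices with $\|G-Y\|_{\rm op}\le\upsilon$, and let $S$ be an invariant subspace of $Y$. Suppose $v^TGv\le a|v|^2$ on $S$ and $v^TYv\le\beta|v|^2$ on $S^\perp$. Then $\lambda_{\max}(G)\le a+\Phi(a-\beta)$.*

*Proof.* Split a unit vector as $v=v_1+v_2$ with $v_1\in S$ and $v_2\in S^\perp$. Since $v_2^TYv_1=0$,
$$v^TGv=v_1^TGv_1+v_2^TYv_2+v_2^T(G-Y)(2v_1+v_2).$$
Write $|v_2|^2=\frac23(1-\cos\varphi)$ with $\varphi\in[0,\pi]$. Then $|2v_1+v_2|^2=4-3|v_2|^2=2(1+\cos\varphi)$. Therefore
$$v^TGv\le a+\tfrac23\big[(a-\beta)(\cos\varphi-1)+\sqrt3\,\upsilon\sin\varphi\big]\le a+\Phi(a-\beta).\qquad∎$$

By Weyl's inequality, the singular values satisfy
$$\sigma_{k+1}(y)\le\upsilon+\sigma_{k+1}(g)\le\beta:=\upsilon+B/\sqrt{k+1}.$$
Let $a_0$ be the largest singular value of $U^TgV$, or its largest eigenvalue in the semidefinite case. Put $a=\max\{\kappa,a_0\}$.

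In the semidefinite case, apply Lemma A.2 to $g,y$ with $S=\operatorname{ran}U$. Otherwise apply it to $\left(\begin{smallmatrix}0&g\\g^T&0\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}0&y\\y^T&0\end{smallmatrix}\right)$ with $S=\operatorname{ran}U\times\operatorname{ran}V$. As $\Phi$ is decreasing, both cases give
$$\psi(g)\le a+\Phi(\kappa-\beta).$$
Each entry of $A$ is within $L\tau/2$ of the corresponding entry of $U^TgV$. So $\|A-U^TgV\|_{\rm op}\le kL\tau/2$, and $\langle g,s_t\rangle\ge a_0-kL\tau$. Hence $a\le\kappa+(\langle g,s_t\rangle-\kappa)_++kL\tau$, which proves (3.1). ∎

### A.4 Proof of Theorem 4.1

**Part (i).** Write $H=H_B(\theta)$. Choose $q>1$ such that $\Delta:=q^2(\kappa+\theta)-\kappa<\epsilon/R$, and put $\Gamma=q(\kappa+\theta)/\kappa$. Choose $T$ so that the bound of Proposition 3.1 is at most $\epsilon$, and use three-point steps. It suffices to find, at each step, a $(\Delta,\Gamma)$-adequate atom with conditional probability at least $1-1/(4T)$, using $C(1+H)$ queries.

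*A list of candidates.* For each integer $1\le j\le\max\{1,\log_q(B/\kappa)\}$, round $q^{-j}y$ to a point $y_j$ of a fixed countable dense set, with $\|y_j-q^{-j}y\|_*\le\upsilon(1-1/q)$. The rounding only serves to make the choices measurable. There is a measure that gives mass at least $e^{-H-1}$ to $\{s:\langle g',s\rangle\ge\kappa\}$ for every $g'\in\mathcal G(y_j)$. Draw $\lceil e^{H+1}\ln(8T)\rceil$ independent atoms from it. The list consists of all these atoms.

If $\psi(g)\le\kappa+\Delta$, every atom is adequate. Otherwise let $j$ be the largest integer with $q^j(\kappa+\theta)\le\psi(g)$. It lies in the above range because $\psi(g)\le B$, and $q^{-j}g\in\mathcal G(y_j)$. With probability at least $1-1/(8T)$, the list therefore contains an atom $s$ with
$$\langle g,s\rangle\ge q^j\kappa\ge\psi(g)/\Gamma.$$

*Selection.* Let $\xi_1,\dots,\xi_m$ be independent standard Gaussian vectors in $E$. For any atom $s$ we have $|s|\le1$. By Bernstein's inequality [15, Section 2.8], the average $\frac1m\sum_i\langle g,\xi_i\rangle\langle s,\xi_i\rangle$ differs from $\langle g,s\rangle$ by more than $u$ with probability at most $2\exp(-cm\min\{u^2/B^2,u/B\})$, where $c>0$ is absolute.

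Each $\langle g,\xi_i\rangle$ can be found to any prescribed precision by one finite difference. By a union bound, $m=C(1+H)$ queries estimate all slopes in the list to within $(q-1)\kappa/2$, with probability at least $1-1/(8T)$.

Let $s_t$ have the largest estimate. Then $\langle g,s_t\rangle\ge\psi(g)/\Gamma-(q-1)\kappa$. This reads $\psi(g)\le\Gamma q\kappa+\Gamma(\langle g,s_t\rangle-\kappa)$. Since $\Gamma q\kappa=\kappa+\Delta$, the atom is adequate.

**Part (ii).** We limit the information in an exact value by adding a small Gaussian vector to the instance, a device used for adaptive measurements in [13]. For comparisons with a reference law in optimization lower bounds, see [14].

Choose $\alpha\in(0,1)$ so small that $\lambda:=(1-\alpha)(\kappa+\theta)-\alpha\kappa$ satisfies $(\lambda-\kappa)R-b^2/(2L)>\epsilon$. Put $\zeta=\alpha\min\{\kappa,\upsilon\}$ and $\eta=\zeta/(2\sqrt d)$. Fix $y$ and $g\in\mathcal G(y)$, so that $b\ge\kappa$. With $\xi$ standard Gaussian, set
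$$G=(1-\alpha)g+\eta\xi,\qquad Y=(1-\alpha)y.$$
By Markov's inequality, $|\eta\xi|\le\zeta$ with probability at least $3/4$. On this event, $G$ and $Y$ satisfy the hypotheses of Lemma A.1.

Run an algorithm with $m=Q(\epsilon)$ queries on the pair $f,w$ of that lemma. We may assume that on any sequence of answers it stops after $m$ queries and returns some $\hat x\in K$. Put $\hat s=\hat x/\|\hat x\|$, or $\hat s=0$ if $\hat x=0$.

With probability at least $9/16$, we have $|\eta\xi|\le\zeta$ and the algorithm succeeds. Lemma A.1 then gives $\langle G,\hat s\rangle>\kappa$, whence $(1-\alpha)\langle g,\hat s\rangle>\kappa-\zeta\ge(1-\alpha)\kappa$. Thus
$$\Pr\{\langle g,\hat s\rangle\ge\kappa\}\ge1/2. \tag{A.3}$$

The answer at $x$ is a function of $\langle G,x\rangle$, and this function does not depend on $g$. By Gram–Schmidt, we can simulate the algorithm by adaptively choosing $\min\{m,d\}$ orthonormal vectors $e_i$ and observing $\langle G,e_i\rangle$. Given the past, each observation is normal with mean $(1-\alpha)\langle g,e_i\rangle\in[-b,b]$ and variance $\eta^2$.

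Let $P_g$ be the joint law of the random seed and the observations. Let $P_0$ be their law when the observations are replaced by independent $N(0,b^2+\eta^2)$ variables. For $|a|\le b$,
$$\mathrm{KL}\big(N(a,\eta^2)\,\|\,N(0,b^2+\eta^2)\big)\le\tfrac12\ln(1+b^2/\eta^2).$$
The chain rule gives $\mathrm{KL}(P_g\|P_0)\le\frac m2\ln(1+b^2/\eta^2)$.

Let $\mu$ be the law of $\hat s$ under $P_0$. It depends on $y$ but not on $g$. For any event $\Omega$, data processing gives $\mathrm{KL}(P_g\|P_0)\ge P_g(\Omega)\ln(1/P_0(\Omega))-\ln2$. With (A.3), we obtain
$$\ln\frac1{\mu\{s:\langle g,s\rangle\ge\kappa\}}\le m\ln\Big(1+\frac{4db^2}{\zeta^2}\Big)+\ln4.$$
Take the supremum over $g$ and then over $y$. ∎

### A.5 Proof of Theorem 5.1

**Upper bounds.** In case (T) with $\theta>\Delta_{\rm tr}$, choose $k$ large and then $\tau$ small, so that $\Delta<\theta$ in Proposition 3.3. Apply Proposition 3.1 with three-point steps, each of which uses at most $k^2+3$ queries in total.

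In case (G), let $s_j$ be the atom $y_j/|y_j|$ placed in group $j$, or $0$ if $y_j=0$. If $g\in\mathcal G(y)$ at level $\Delta_{\rm gr}$, some group has $|g_j|\ge\sqrt{\kappa^2+\upsilon^2}$. By (A.2), $\langle g,s_j\rangle\ge\kappa$. Taking $\mu$ uniform on these atoms gives $H_B(\Delta_{\rm gr})\le\ln J$, and Theorem 4.1(i) applies.

For the upper bound in (ii), the nonzero extreme atoms have rank one or lie in a single group. They admit nets of size $e^{Cn}$. Use (4.1) and Theorem 4.1(i) at level $\theta/2$.

**Lower bounds.** Let $n\ge4$, let $e\in\mathbf R^n$ be a unit vector, and let $h$ be uniform on the unit sphere of $e^\perp$.

**Lemma A.3.** *Suppose $g(h)\in\mathcal G(y)$ for all $h$, $\|g(h)-g(h')\|_*\le\Lambda|h-h'|$, and $\psi(\mathbf E\,g(h))\le a<\kappa$. Then $H_b(\theta)\ge(n-3)(\kappa-a)^2/(2\Lambda^2)$.*

*Proof.* A $\Lambda$-Lipschitz function on the unit sphere of $\mathbf R^{n-1}$ exceeds its mean by $u$ or more with probability at most $\exp(-(n-3)u^2/(2\Lambda^2))$ [10]. Apply this to $\langle g(h),s\rangle$ with $u=\kappa-a$, for each atom $s$. Integrating in $s$ shows that, for every $\mu$, some $h$ has $\mu\{s:\langle g(h),s\rangle\ge\kappa\}$ no larger than this bound. ∎

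Put $\theta'=(\theta+\Delta_*)/2$ and $b=\kappa+4\upsilon$. The hypothesis on $LR$ says that $\theta R<\theta'R-b^2/(2L)$. Since $d\le n^2$, Theorem 4.1(ii) reduces the claim to $H_b(\theta')\ge n/C$.

*Case (G).* Choose $a\in(0,\kappa)$ with $\sqrt{a^2+\upsilon^2}\ge\kappa+\theta'$. In the first group put $y=ae$ and $g(h)=ae+\upsilon h$, and set the other groups to zero. Lemma A.3 applies with $\Lambda=\upsilon$.

*Case (T).* The number $\Delta=\Delta_{\rm tr}$ is the positive root of
$$\Delta(\kappa-\upsilon)+\tfrac34\Delta^2=\upsilon^2, \tag{A.4}$$
and $\Delta<2\upsilon$ because the left side exceeds $\upsilon^2$ at $2\upsilon$. Put $\chi=\sqrt{\upsilon^2-\Delta^2/4}$ and
$$\bar g(h)=\kappa\,ee^T+\chi\,(eh^T+he^T)+(\upsilon+\Delta/2)\,hh^T,$$
$$\bar y=(\kappa+\Delta/2)\,ee^T+\upsilon\,(I-ee^T).$$

The difference $\bar g(h)-\bar y$ acts as $\left(\begin{smallmatrix}-\Delta/2&\chi\\\chi&\Delta/2\end{smallmatrix}\right)$ on $\operatorname{span}(e,h)$ and as $-\upsilon I$ on its complement. Its spectral norm is therefore $\upsilon$.

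On $\operatorname{span}(e,h)$, the determinant of $(\kappa+\Delta)I-\bar g(h)$ is $\Delta(\kappa-\upsilon+\Delta/2)-\chi^2$, which vanishes by (A.4). Hence $\psi(\bar g(h))\ge\kappa+\Delta$ for both cones.

Furthermore, $|\bar g(h)|\le b$, and $\bar g$ is $6\upsilon$-Lipschitz in the spectral norm. Its mean is
$$\kappa\,ee^T+\frac{\upsilon+\Delta/2}{n-1}\,(I-ee^T),$$
which has spectral norm $\kappa$ once $n\ge1+2\upsilon/\kappa$.

Multiply $\bar g$ and $\bar y$ by $\alpha=(\kappa+\theta')/(\kappa+\Delta)<1$. Lemma A.3 then applies at level $\theta'$, with $a=\alpha\kappa$ and $\Lambda=6\upsilon$. ∎

### A.6 Proof of Remark 3

Replace the condition $|g|\le b$ in $\mathcal G(y)$ and Lemma A.1 by $\|g\|_*\le b$. The test losses then satisfy the weaker Lipschitz condition with constant $L$. The proof of Theorem 4.1(ii) goes through with reference variance $nb^2+\eta^2$, because $|g|\le b\sqrt n$. The information per query remains $O(\ln n)$.

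Choose $\theta'\in(\theta,2\upsilon)$ with $a:=\kappa+\theta'-2\upsilon>0$, and take
$$b=\kappa+2\upsilon,\qquad y=(a+\upsilon)I,\qquad g(h)=aI+2\upsilon hh^T.$$
Then $\|g(h)-y\|_*=\upsilon$ and $\psi(g(h))=\kappa+\theta'$. Also $\psi(\mathbf E\,g(h))=a+2\upsilon/(n-1)$, which is at most $(a+\kappa)/2<\kappa$ for large $n$. Lemma A.3 with $\Lambda=4\upsilon$ gives entropy at least $n/C$. Thus $\Omega(n/\ln n)$ queries are needed whenever $LR>b^2/(2(\theta'-\theta))$. ∎
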